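\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\TMP}{\mathrm{TMP}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\theoremstyle{definition}
\newtheorem{lemma}{\normalfont\scshape Lemma}
\newtheorem{definition}{\normalfont\scshape Definition}

\begin{document}

\title{Money pumps with short cycles:\\ {\Large a sharp rate for evenly spread prices, and a long run identity without moment conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
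\maketitle

\begin{abstract}
Lanier, Polisson, and Quah proved that the money an arbitrageur can pump from a consumer equals both his wasted quasilinear utility and his additive cost inefficiency. Their arbitrageur may use trading cycles as long as the dataset, and their long run result assumes finite variance. We improve the theorem in both respects. First, suppose that consumption is bounded, that prices are evenly spread over a bounded connected Lipschitz domain, and that the sample is large relative to $K$. Then cycles of length at most $K$ extract the entire inefficiency up to $O(K^{-2})$ per observation, for any fixed number of goods and however the consumer behaves. The exponent is optimal, and with unevenly spread prices the shortfall can be of order $1/K$. Second, we extend the three long run measures to arbitrary joint distributions of prices and consumption. They coincide without any moment condition, and for ergodic stationary data the sample pump per observation converges to them almost surely.
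\end{abstract}

\section{Introduction}

A money pump argument is most convincing when the trades it calls for are simple. This paper asks how elaborate those trades must be before they account for all of a consumer's inefficiency.

An example with two goods shows what is at stake. At prices $\p^1=(1,1)$, $\p^2=(2,1)$, and $\p^3=(1,2)$ a consumer buys $\x^1=(1,1)$, $\x^2=(1,2)$, and $\x^3=(0,1)$. An arbitrageur who swaps the bundles of two periods $s$ and $t$ earns $(\p^s-\p^t)\cdot(\x^s-\x^t)$, which is zero for every pair. She does better by involving all three periods. If she supplies the consumer throughout, and buys $\x^2$, $\x^3$, and $\x^1$ in that order, her stock ends where it began and she earns
\[
\p^1\cdot(\x^1-\x^2)+\p^2\cdot(\x^2-\x^3)+\p^3\cdot(\x^3-\x^1)=-1+3-1=1.
\]

In a dataset $D=(\p^t,\x^t)_{t\le T}$ with $L$ goods, a trading strategy is a permutation $\sigma$ of the periods, and its profit is
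\[
\MP_\sigma=\sum_{t=1}^T\p^t\cdot(\x^t-\x^{\sigma(t)}).
\]
The largest such profit is the \emph{total money pump}, $\TMP$. The main theorem of Lanier, Polisson, and Quah (2024), henceforth LPQ, is the identity
\begin{equation}\label{eq:lpq}
\TMP=A=Q.
\end{equation}
Here $Q$ is the quasilinear utility the consumer wastes and $A$ is the amount he overspends relative to an additive utility maximizer, each evaluated at the utility function most favorable to him.

\subsection{Short cycles and measures of bounded rationality}

The permutation behind \eqref{eq:lpq} can be a single cycle through all $T$ periods. Let $\TMP^K$ be the largest profit from a permutation whose cycles have length at most $K$. In our example $\TMP^2=0$ while $Q=1$.

For bounded data, cutting long cycles into pieces loses $O(1/K)$ per observation, and in general this order cannot be improved. Our main result is that it can be improved under a condition on prices, which an experimenter controls. If prices are evenly spread over a region, bundles have norm at most $R$, and $T\ge K^{2L+3}$, then
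\begin{equation}\label{eq:intro}
\TMP^K\ \le\ A=Q\ \le\ \TMP^K+\frac{CRT}{K^2}.
\end{equation}
The constant $C$ depends on the region (and so on $L$) and on how evenly it is covered. Nothing other than boundedness is asked of the consumer. His demand need not be continuous, monotone, or a function of prices. In the worst case the exponent $2$ is optimal for every $L$.

\subsection{The long run money pump}

LPQ also prove \eqref{eq:lpq} for a joint distribution of prices and consumption with finite variance, and they show that the sample pump is a consistent estimator. Their long run pump is a difference of two expected expenditures, so it can take the form $\infty-\infty$ when tails are heavy.

We instead add up profits one cycle at a time. This gives a pump that is defined for every distribution and agrees with theirs under finite variance. With the corresponding extensions of $A$ and $Q$, we prove the identity, the existence of a best-fitting concave utility function, and almost sure convergence for ergodic stationary data, all without moment conditions. The bound \eqref{eq:intro} also passes to the long run, provided consumption is bounded and the price density is bounded above and away from zero on a region.

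\subsection{Closing cycles}

The optimal permutation assigns to each bundle a price at which it should be bought. Buying the bundles at prices within $h$ of the assigned ones costs only $O(h^2)$ per observation when prices are evenly spread. This is an envelope property, and it holds on average even if indirect utility has kinks. We therefore try to break the optimal permutation into cycles of length $O(1/h)$ using only such small displacements.

Two things make this hard. The optimal permutation can scramble prices arbitrarily between one displacement and the next. In addition, finding one short cycle is not enough, since nearly all observations must be packed into disjoint ones. We choose the displacements to reduce the mutual information between the start of a chain of trades and its current position. Scrambling cannot raise this information, and $O(1/h)$ well-chosen displacements make it small. Chains that have forgotten their starting point can then be used to close up all the others.

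\subsection{Related Literature}

\paragraph{Money pumps.} The closest work is LPQ, which builds on the characterizations of Browning (1989) and Brown and Calsamiglia (2007). The measure $Q$ is due to Allen and Rehbeck (2026), and $A$ follows the approach of Afriat (1973). Cycle length is a practical concern for the index of Echenique, Lee, and Shum (2011). That index is NP-hard to compute (Smeulders et al., 2013) and is often approximated with short cycles; Kader (2026) finds the approximation accurate in scanner data. It averages over violations of GARP, whereas the total pump adds over disjoint cycles, and our bounds concern only the latter. Limits on cycle length are also central to kidney exchange (Roth, S\"onmez, and \"Unver, 2007).

\paragraph{Optimal transport.} The total pump is a version of the Monge gap of Uscidda and Cuturi (2023). Transport along cycles of a fixed order is studied by Galichon and Ghoussoub (2014) and Ghoussoub and Moameni (2014), who obtain duality and structure theorems at each order. Jiang et al.\ (2026) study assignments that no short cycle improves. Our question is how much of the unrestricted value short cycles recover from arbitrary data, and we know of no earlier bound like \eqref{eq:intro}. Without moment conditions, McCann (1995) constructs cyclically monotone couplings and Segers (2022) proves that estimated transport plans are consistent. Theorem \ref{thm:long} is a counterpart for the value of the pump.

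\paragraph{Periodic approximation and routing.} Cutting long orbits is the idea of the Rokhlin lemma, and it leaves occasional large jumps. The approximation of Lax (1971) makes every jump of order $h$, but its cycles can have length of order $h^{-L}$. Our construction, which is allowed to split mass, has jumps of order $h$ and cycles of length $O(1/h)$. It borrows several devices: implicit entropy-minimizing steps (Jordan, Kinderlehrer, and Otto, 1998), the projection inequality of Csisz\'ar (1975), routing through a large well-connected set (Leighton and Rao, 1999), random intermediate destinations (Valiant and Brebner, 1981), and the reservation of a flexible structure for use at the end (R\"odl, Ruci\'nski, and Szemer\'edi, 2006).

\medskip
\noindent{\bf Outline of the paper.} Section \ref{sec:finite} states the finite data result, Theorem \ref{thm:main}. Section \ref{sec:long} gives the long run identity and the sharp long run rate. Section \ref{sec:mis} applies them to price misperception, and Section \ref{sec:end} concludes. Appendix \ref{app:routes} constructs the short cycles and Appendix \ref{app:proofs} contains the remaining proofs.

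\section{The Money Pump with Short Cycles}\label{sec:finite}

Fix a non-empty Borel set $X\subseteq\real^L$ of bundles. A dataset is a finite list $D=(\p^t,\x^t)_{t\le T}$ in $Z=\real^L_{++}\times X$. The Euclidean norm is $|\cdot|$, and $B(\cc,r)$ is the open ball with center $\cc$ and radius $r$.

\subsection{Utility and inefficiency}

A utility function is a map $U:X\to[-\infty,\infty)$. As in LPQ, it is \emph{standard} if it has a concave, upper semicontinuous, weakly increasing extension to the convex hull of $X$. Indirect utility and the waste at an observation are
\[
V_U(\p)=\sup_{\y\in X}\{U(\y)-\p\cdot\y\},\qquad G_U(\p,\x)=V_U(\p)-U(\x)+\p\cdot\x\ \ge 0.
\]
Taking infima over the $U$ that are finite at every $\x^t$, put
\begin{align*}
Q&=\inf_U\sum_t G_U(\p^t,\x^t),\\
A&=\inf_U\ \sup\Big\{\sum_t\p^t\cdot(\x^t-\y^t):\ \y^t\in X,\ \sum_tU(\y^t)\ge\sum_tU(\x^t)\Big\}.
\end{align*}

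\begin{theorem}[LPQ, Theorem 2.2]\label{thm:lpq}
Every dataset satisfies $\TMP=A=Q$, and some real-valued standard $U$ attains both infima.
\end{theorem}

\subsection{Evenly spread prices}

There is an elementary bound on $Q-\TMP^K$. If $t$ lies on a cycle of $\sigma$ longer than $K$, exchange the arbitrageur's purchases in periods $t$ and $s=\sigma^K(t)$. This splits off a cycle of length $K$ and changes her profit by $(\p^t-\p^s)\cdot(\x^{\sigma(t)}-\x^{\sigma(s)})$. At most $T/K$ exchanges are needed, so
\begin{equation}\label{eq:easy}
Q-\TMP^K\le\frac TK\,\max_{s,t}|\p^s-\p^t|\,\max_{s,t}|\x^s-\x^t|.
\end{equation}

To do better, she must be able to find prices close to any given one. By a \emph{region} we mean a non-empty, bounded, connected open set $\Omega\subset\real^L$ with Lipschitz boundary. Every non-empty bounded convex open set is a region.

\begin{definition}
Let $\Omega$ be a region, $b\ge1$, and $0<h\le1$. Prices $\p^1,\dots,\p^T\in\Omega$ are \emph{$b$-evenly spread over $\Omega$ down to scale $h$} if
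\[
\frac{r^L}{b}\le\frac{\#\{t:\p^t\in B(\cc,r)\}}{T}\le b\,r^L\qquad\text{for all }\cc\in\Omega\text{ and }h\le r\le1.
\]
A distribution on $\real^L$ is \emph{regular} if it is concentrated on a region and has a density there that lies between two positive constants.
\end{definition}

\subsection{$\TMP^K$ as a measure of rationality}

\begin{theorem}\label{thm:main}
For every region $\Omega\subset\real^L_{++}$ and every $b\ge1$ there is a constant $C$ with the following property. Let $K\ge2$, and let $D$ be a dataset whose prices are $b$-evenly spread over $\Omega$ down to scale $1/K$ and whose bundles satisfy $|\x^t|\le R$. Then
\[
\TMP^K\ \le\ A=Q\ \le\ \TMP^K+CR\Big(\frac{T}{K^2}+K^{2L+1}\Big).
\]
\end{theorem}

The term $K^{2L+1}$ comes from rounding a fractional packing of cycles to whole observations. It does not grow with $T$, and we do not claim that it is optimal. When $T\ge K^{2L+3}$ the theorem gives \eqref{eq:intro}.

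The roles of prices and bundles can be exchanged. Indeed $\MP_\sigma=\sum_t\x^t\cdot(\p^t-\p^{\sigma^{-1}(t)})$, and $\MP_\sigma$ is unaffected by translating all prices or all bundles. So the bound also holds when bundles are evenly spread over a region and $|\p^t|\le R$.

Randomly drawn prices meet the hypothesis, even if the bundles are chosen after all prices have been seen.

\begin{corollary}\label{cor:iid}
Let $\p^1,\p^2,\dots$ be independent draws from a regular price distribution $\mu_0$. There is a constant $C$, depending only on $\mu_0$, such that almost surely, for all large $T$, inequality \eqref{eq:intro} holds simultaneously for all $2\le K\le T^{1/(2L+3)}$, all $R$, and all bundles with $|\x^t|\le R$.
\end{corollary}

\section{The Long Run Money Pump}\label{sec:long}

\subsection{The data and the three measures}

The data are now an arbitrary Borel probability measure $\pi_0$ on $Z$, with price marginal $\mu_0$ and consumption marginal $\nu_0$. A cycle $(\p^i,\x^i)_{i\le k}\in Z^k$ earns
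\[
\MP=\sum_{i=1}^k\p^i\cdot(\x^i-\x^{i+1}),\qquad\text{where }\x^{k+1}=\x^1.
\]

A \emph{$K$-strategy} consists of finite measures $\gamma_k$ on $Z^k$, for $2\le k\le K$, each concentrated on a bounded set, such that
\[
\sum_{k=2}^K\sum_{i=1}^k\big(i\text{-th marginal of }\gamma_k\big)\le\pi_0.
\]
The measure $\gamma_k$ records how often each cycle of length $k$ is used, and the constraint says that no observation is used more often than it occurs. Let $\TMP_0^K$ be the supremum of the profit $\sum_k\int\MP\,d\gamma_k$ over $K$-strategies, and let
\[
\TMP_0=\sup_K\TMP_0^K\in[0,\infty].
\]

Call a Borel utility function \emph{admissible} if it is finite $\nu_0$-almost everywhere. For such $U$ put
\[
\bar Q(U)=\E_{\pi_0}[G_U(\p,\x)],\qquad \bar A(U)=\sup\E[\p\cdot(\x-\y)].
\]
The supremum runs over joint laws of $(\p,\x,\y)\in Z\times X$ under which $(\p,\x)$ has law $\pi_0$, both $\p\cdot(\x-\y)$ and $U(\y)-U(\x)$ are integrable, and $\E[U(\y)-U(\x)]\ge0$. So $\bar A(U)$ is the most the consumer can save by revising his purchases without losing utility on average. Only changes in spending and utility need to be integrable, not their levels. Let $Q_0$ and $A_0$ be the infima of $\bar Q$ and $\bar A$ over admissible $U$.

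\subsection{The identity without moment conditions}

\begin{theorem}\label{thm:long}
For every probability measure $\pi_0$ on $Z$,
\[
\TMP_0=A_0=Q_0\quad\text{in }[0,\infty],
\]
and some admissible standard $U$ attains both infima. Suppose further that $(\p^t,\x^t)_{t\in\mathbb Z}$ is ergodic and stationary with one-period law $\pi_0$, and let $\TMP_T$ and $\TMP_T^K$ be the pumps for observations $1,\dots,T$. Then, almost surely,
\[
\frac{\TMP_T}{T}\to\TMP_0\qquad\text{and}\qquad\frac{\TMP_T^K}{T}\to\TMP_0^K\quad\text{for every }K\ge2.
\]
\end{theorem}

Under finite variance, Theorems 3.2 and 3.3 of LPQ identify the limit of $\TMP_T/T$ with each of their three long run measures. Their measures and ours therefore agree in that case. In particular, finite variance gives
\begin{equation}\label{eq:coupling}
\TMP_0=\sup_{\pi}\big\{\E_{\pi_0}[\p\cdot\x]-\E_\pi[\p\cdot\x]\big\},
\end{equation}
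where $\pi$ ranges over the couplings of $\mu_0$ and $\nu_0$.

For an example outside that case, take one good, a price $p$ uniform on $(0,1)$, and demand $x=p^{-2}+\xi$, where $\xi\in\{0,1\}$ is an independent fair coin. Expected expenditure is infinite under every coupling, so the right side of \eqref{eq:coupling} is undefined. Yet $U(x)=2\sqrt x$ has $G_U(p,x)\le p\xi$, and swaps between nearby prices are profitable with positive probability. Hence $0<\TMP_0\le1/4$.

\subsection{Short cycles in the long run}

\begin{theorem}\label{thm:rate}
Let $\mu_0$ be a regular price distribution. There are constants $c,C>0$, depending only on $\mu_0$, such that the following hold for all $K\ge2$ and $R>0$.
\begin{enumerate}
\item Every $\pi_0$ with price marginal $\mu_0$ and $|\x|\le R$ almost surely satisfies
\[
0\le Q_0-\TMP_0^K\le CR/K^2.
\]
\item If $X=\real^L_+$, then some such $\pi_0$, which may depend on $K$, satisfies
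\[
Q_0-\TMP_0^K\ge cR/K^2.
\]
\end{enumerate}
\end{theorem}

Thus, for each regular price distribution, a worst-case shortfall of $\varepsilon R$ requires cycles of length of order $\varepsilon^{-1/2}$, and that order suffices. Sampling from the distribution in item 2 shows that the term $T/K^2$ in Theorem \ref{thm:main} cannot be replaced by one of smaller order. The assumption on prices cannot simply be dropped either.

\begin{proposition}\label{prop:cantor}
Let $X=\real^3_+$. There is a price distribution $\mu_0$ on $[1,2]^3$ such that, for every $K\ge2$, some $\pi_0$ with price marginal $\mu_0$ and bundles in $[0,1]^3$ has $Q_0-\TMP_0^K\ge1/(100K)$.
\end{proposition}

These prices lie on a Cantor set, in the spirit of the example of Whitney (1935). For them the elementary bound \eqref{eq:easy} has the right order.

\section{Price misperception}\label{sec:mis}

LPQ consider a consumer who optimizes at perceived prices that have the same distribution as actual prices. Their Proposition 4.1 shows that his true utility function attains $Q_0$ when the data have finite variance and utility is integrable. Neither condition is needed.

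\begin{proposition}\label{prop:mis}
Let $(\tilde\p,\p,\x)$ be random vectors such that $(\p,\x)$ has law $\pi_0$ and $\tilde\p$ has law $\mu_0$. Suppose $U_0$ is admissible and $\x$ almost surely maximizes $U_0(\y)-\tilde\p\cdot\y$ over $X$. Then $\bar Q(U_0)=Q_0$.
\end{proposition}

With ergodic stationary data, $\TMP_T/T$ therefore converges to the consumer's true average loss. If prices are regular and consumption is bounded, the limit of $\TMP_T^K/T$ is within $O(K^{-2})$ of that loss.

\section{Conclusion}\label{sec:end}

The long run identity between the money pump and the two measures of inefficiency holds for every distribution of prices and consumption. When prices are regular and consumption is bounded, cycles of length at most $K$ attain it up to an error whose worst-case order is $K^{-2}$. We have not determined the best dependence of the constant on the number of goods, or the smallest sample size at which this rate appears.

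\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Afriat, S. (1973). On a system of inequalities in demand analysis: an extension of the classical method. \emph{International Economic Review} 14.
\item Allen, R., and J. Rehbeck (2026). Satisficing, aggregation, and quasilinear utility. Cited following LPQ.
\item Ambrosio, L., N. Fusco, and D. Pallara (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.
\item Beiglb\"ock, M., and W. Schachermayer (2011). Duality for Borel measurable cost functions. \emph{Transactions of the AMS} 363.
\item Brown, D., and C. Calsamiglia (2007). The nonparametric approach to applied welfare analysis. \emph{Economic Theory} 31.
\item Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. \emph{International Economic Review} 30.
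\item Carlier, G., A. Delalande, and Q. M\'erigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. \emph{Foundations of Computational Mathematics}.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3.
\item Echenique, F., S. Lee, and M. Shum (2011). The money pump as a measure of revealed preference violations. \emph{Journal of Political Economy} 119.
\item Galichon, A., and N. Ghoussoub (2014). Variational representations for $N$-cyclically monotone vector fields. \emph{Pacific Journal of Mathematics} 269.
\item Ghoussoub, N., and A. Moameni (2014). Symmetric Monge--Kantorovich problems and polar decompositions of vector fields. \emph{Geometric and Functional Analysis} 24.
\item Jiang, X., Z. Liu, L. Qiu, and S. Yu (2026). SWAP: a scalable, warm-startable, anytime permutation solver for optimal transport. arXiv:2609.28035.
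\item Jordan, R., D. Kinderlehrer, and F. Otto (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM Journal on Mathematical Analysis} 29.
\item Kader, G. (2026). Tractable estimation of the money pump index. arXiv:2609.16086.
\item Lanier, J., M. Polisson, and J. K.-H. Quah (2024). Revealed preference with optimal transport: money pumps, bounded rationality, and preference recovery. arXiv:2404.04843. Numbering follows the July 2026 version.
\item Lax, P. (1971). Approximation of measure preserving transformations. \emph{Communications on Pure and Applied Mathematics} 24.
\item Leighton, T., and S. Rao (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46.
\item McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal} 80.
\item R\"odl, V., A. Ruci\'nski, and E. Szemer\'edi (2006). A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing} 15.
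\item Roth, A., T. S\"onmez, and M. U. \"Unver (2007). Efficient kidney exchange: coincidence of wants in markets with compatibility-based preferences. \emph{American Economic Review} 97.
\item Segers, J. (2022). Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.
\item Smeulders, B., L. Cherchye, B. De Rock, and F. Spieksma (2013). The money pump as a measure of revealed preference violations: a comment. \emph{Journal of Political Economy} 121.
\item Uscidda, T., and M. Cuturi (2023). The Monge gap: a regularizer to learn all transport maps. arXiv:2302.04953.
\item Valiant, L., and G. Brebner (1981). Universal schemes for parallel communication. \emph{Proceedings of the 13th ACM Symposium on Theory of Computing}.
\item Vapnik, V., and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications} 16.
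\item Walters, P. (1982). \emph{An Introduction to Ergodic Theory}. Springer.
\item Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal} 1.
\end{list}}

\appendix
\bigskip
\noindent{\Huge Appendix}

\section{Decomposition into short cycles}\label{app:routes}

Let $\cN$ be the vertex set of an undirected graph with $N$ vertices and degrees at most $d$, where $d\ge1$. Write $u\approx v$ when $u$ and $v$ are equal or adjacent, and let $\sum_{uv}$ denote a sum over edges. Let $m$ be a strictly positive probability on $\cN$, and put
\[
\kappa=\frac{\min_um(u)}{d},\qquad\|f\|=\Big(\sum_um(u)|f(u)|^{1+1/L}\Big)^{L/(L+1)}.
\]
We assume that, for some $\eta\in(0,1]$,
\begin{equation}\label{eq:sob}
\eta\,\|f-\E_mf\|\le\kappa\sum_{uv}|f(u)-f(v)|\qquad\text{for all }f:\cN\to\real.
\end{equation}
Let $\rho$ be any probability on $\cN\times\cN$ with both marginals equal to $m$. It need bear no relation to the edges.

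A \emph{route} with $k\ge0$ steps is a sequence of vertices
\[
W=(w_0,u_1,v_1,w_1,\dots,u_k,v_k,w_k)\qquad\text{with }w_{i-1}\approx u_i\text{ and }v_i\approx w_i.
\]
The $w_i$ are its \emph{stops} and the pairs $(u_i,v_i)$ are its \emph{arcs}. The route is \emph{closed} if $w_k=w_0$. Let $n_W(u,v)$ be the number of its arcs equal to $(u,v)$.

\begin{proposition}\label{prop:routes}
Under \eqref{eq:sob}, $\rho$ is a non-negative linear combination of vectors $n_W$, where each $W$ is a closed route with at most $C_L(\eta^{-1}+\log N)$ steps and $C_L$ depends only on $L$.
\end{proposition}

Call a random route with a fixed number of steps \emph{$c$-light} if each stop has law at most $cm$ and each arc has law at most $c\rho$. When the last stop of one random route has the same law as the first stop of another, we \emph{join} them by making them conditionally independent given that stop. Each piece keeps its law.

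The first lemma moves a single distribution exactly onto $m$.

\begin{lemma}\label{lem:spread}
Let $k_1=\lceil2(L+1)/\eta\rceil$. For every probability $\lambda\le2m$ there is a $2$-light random route with $k_1$ steps whose first stop has law $\lambda$ and whose last stop has law $m$. The same holds with the two laws exchanged.
\end{lemma}

\begin{proof}
For $S\subseteq\cN$ let $S^+=\{v:v\approx u\text{ for some }u\in S\}$. At most $d\,\#(S^+\setminus S)$ edges leave $S$. Also $\|\mathbf 1_S-m(S)\|\ge\frac12\min\{m(S),1-m(S)\}^{L/(L+1)}$. So \eqref{eq:sob} gives $m(S^+)\ge J(m(S))$, where
\[
J(z)=\min\Big\{1,\ z+\frac\eta2\min\{z,1-z\}^{L/(L+1)}\Big\}.
\]
The function $J$ is concave on $[0,1]$ with $J(0)=0$ and $J\le J(1)=1$. Hence $J$ is non-decreasing and $J(z)/z$ is non-increasing.

Suppose the current stop has law $\lambda'\le m/z$, with $1/2\le z\le1$. For every $S$,
\[
\lambda'(S)\le\min\Big\{1,\frac{m(S)}z\Big\}\le\frac{J(m(S))}{J(z)}\le\frac{m(S^+)}{J(z)}.
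\]
This is Hall's condition for shipping the supply $\lambda'$ along the relation $\approx$ into the capacities $m/J(z)$. We can therefore move to an equal or adjacent vertex $u$ whose law is at most $m/J(z)$. Draw $v$ from $\rho(u,\cdot)/m(u)$ and make it the next stop. The arc has law at most $\rho/J(z)\le2\rho$, and the new stop has law at most $m/J(z)$.

Iterate from $z=1/2$. Whenever $J(z)<1$, concavity of $s\mapsto s^{1/(L+1)}$ gives
\[
(1-J(z))^{1/(L+1)}\le(1-z)^{1/(L+1)}-\frac{\eta}{2(L+1)}.
\]
Thus $z=1$ after $k_1$ steps, and a probability bounded by $m$ equals $m$. For the second claim, apply the first to the transpose of $\rho$ and read the route backwards.
\end{proof}

We next move many distributions at once while keeping their average equal to $m$. Write $H(\theta|\theta')=\sum\theta\log(\theta/\theta')$ for relative entropy. For a coupling $\theta$ of $m$ with itself, let $I(\theta)=H(\theta|m\otimes m)$. Say that $\theta'$ is \emph{reachable} from $\theta$ if there is a random triple $(a,u,u')$ such that $(a,u)$ has law $\theta$, $(a,u')$ has law $\theta'$, $u'\approx u$, and $u'$ has law $m$.

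\begin{lemma}\label{lem:entropy}
From every coupling $\theta$ of $m$ with itself one can reach a $\theta^*$ with
\[
I(\theta^*)+\frac{\eta}{8(L+1)^2}\,I(\theta^*)^2\le I(\theta).
\]
\end{lemma}

\begin{proof}
The reachable couplings form a compact convex set that contains $\theta$. Let $\theta^*$ minimize $I$ on this set, and let $g=\theta^*/(m\otimes m)$. For reachable $\theta'$, the derivative of $I$ at $\theta^*$ in the direction of $\theta'$ is $\sum(\theta'-\theta^*)\log g$, and it must be non-negative. In particular $\theta'$ vanishes wherever $g$ does, since otherwise the derivative would be $-\infty$. As $I(\theta)=H(\theta|\theta^*)+\sum\theta\log g$, every reachable $\theta'$ satisfies
\begin{equation}\label{eq:proj}
I(\theta)-I(\theta^*)\ge H(\theta|\theta^*)+\sum(\theta-\theta')\log g.
\end{equation}

Define probabilities $\alpha_u(a)=\theta(a,u)/m(u)$ and $\beta_u(a)=\theta^*(a,u)/m(u)=m(a)g(a,u)$. Orient each edge $uv$ arbitrarily and associate with it three probabilities on pairs $(a,a')$:
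\[
\xi=\alpha_u\otimes\alpha_v,\qquad\zeta=\beta_u\otimes\beta_v,\qquad\zeta'=\beta_v\otimes\beta_u.
\]
We obtain $\theta'$ from $\theta$ by the following exchanges. For each edge $uv$ and each pair with $\zeta(a,a')>\zeta'(a,a')$, move mass $\kappa\xi(a,a')$ from $(a,u)$ to $(a,v)$, and move the same mass from $(a',v)$ to $(a',u)$. Both marginals are preserved. The total mass leaving $(a,u)$ is at most $d\kappa\alpha_u(a)\le\theta(a,u)$. So $\theta'$ is reachable, and
\[
\sum(\theta-\theta')\log g=\kappa\sum_{uv}\ \sum_{\zeta>\zeta'}\xi\log\frac{\zeta}{\zeta'},
\]
where terms with $\xi=0$ are zero.

Where $\zeta>\zeta'$ we have $\log(\zeta/\zeta')\ge1-\zeta'/\zeta$, and the latter number lies in $(0,1]$. Moreover $\xi\ge\zeta/2-(\sqrt\xi-\sqrt\zeta)^2$. For each edge, therefore,
\begin{align*}
\sum_{\zeta>\zeta'}\xi\log\frac\zeta{\zeta'}
&\ge\frac12\sum(\zeta-\zeta')^+-\sum(\sqrt\xi-\sqrt\zeta)^2\\
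&\ge\frac14\sum_a|\beta_u(a)-\beta_v(a)|-H(\alpha_u|\beta_u)-H(\alpha_v|\beta_v).
\end{align*}
The second line holds because total variation distance cannot increase on passing to a marginal, and because $\sum(\sqrt\xi-\sqrt\zeta)^2\le H(\xi|\zeta)$.

After multiplying by $\kappa$ and summing over edges, the subtracted entropies total at most $\sum_um(u)H(\alpha_u|\beta_u)=H(\theta|\theta^*)$. They are thus covered by the first term on the right of \eqref{eq:proj}. Since $\E_mg(a,\cdot)=1$, we obtain from \eqref{eq:sob} that
\begin{equation}\label{eq:drop}
I(\theta)-I(\theta^*)\ge\frac\kappa4\sum_am(a)\sum_{uv}|g(a,u)-g(a,v)|\ge\frac\eta4\sum_am(a)\,\|g(a,\cdot)-1\|.
\end{equation}

Finally let $I_a=\sum_um(u)g(a,u)\log g(a,u)\ge0$. Jensen's inequality, applied to $\log g(a,\cdot)^{1/L}$ under the probability $g(a,\cdot)m$, gives $I_a\le(L+1)\log\|g(a,\cdot)\|$. Hence
\[
\|g(a,\cdot)-1\|\ge e^{I_a/(L+1)}-1\ge\frac{I_a^2}{2(L+1)^2}.
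\]
Substitute this in \eqref{eq:drop} and use $\sum_am(a)I_a^2\ge(\sum_am(a)I_a)^2=I(\theta^*)^2$.
\end{proof}

Lemma \ref{lem:entropy} yields approximate independence. Lemma \ref{lem:spread} makes it exact, at the cost of using some arcs more heavily.

\begin{lemma}\label{lem:forget}
There is a $4$-light random route with $k$ steps whose first and last stops are independent with law $m$. Here $1\le k\le C_L'(\eta^{-1}+\log N)$, and $C_L'$ depends only on $L$.
\end{lemma}

\begin{proof}
We first build a $1$-light route. Draw $w_0$ from $m$, and let $\theta_j$ denote the law of $(w_0,w_j)$. Given $(w_0,w_j)$, draw $u_{j+1}\approx w_j$ so that $(w_0,u_{j+1})$ has the law $\theta_j^*$ of Lemma \ref{lem:entropy}. Then draw $w_{j+1}=v_{j+1}$ from $\rho(u_{j+1},\cdot)/m(u_{j+1})$, with no further dependence on the past. Every arc has law $\rho$. By the data processing inequality, the numbers $I_j=I(\theta_j)$ satisfy $I_{j+1}\le I(\theta_j^*)$. With $\delta=\eta/(8(L+1)^2)$ we thus have
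\[
I_{j+1}+\delta I_{j+1}^2\le I_j,\qquad I_0\le\log N.
\]
At most $1+2^{-i}/\delta$ terms of this sequence lie in $(2^i,2^{i+1}]$. Summing over the integers $i\ge-3$ with $2^i<\log N$ shows that $I_{k_2}\le1/8$ for some $k_2\le4+\log N+16/\delta$. Stop the route after $k_2$ steps.

Let $g=\theta_{k_2}/(m\otimes m)$ and $z(a)=\sum_wm(w)\min\{g(a,w),1\}$. The sum $\sum_am(a)(1-z(a))$ is the total variation distance between $\theta_{k_2}$ and $m\otimes m$. By Pinsker's inequality it is at most $\sqrt{I_{k_2}/2}\le1/4$. So the set $S=\{a:z(a)\ge1/2\}$ has $m(S)\ge1/2$.

Discard the routes that start outside $S$. Multiply the probability of each route from $a\in S$ to $w$ by
\[
\frac{\min\{1,1/g(a,w)\}}{m(S)\,z(a)}\le4.
\]
The result is the law of a $4$-light random route. Its first stop has law $m(\cdot|S)\le2m$. Given that the first stop is $a$, the last stop has law $\lambda_a=m\min\{g(a,\cdot),1\}/z(a)\le2m$.

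Conditionally on $a$, join to its end the route of Lemma \ref{lem:spread} from $\lambda_a$ to $m$. The final stop now has law $m$ whatever the value of $a$. Join to its beginning the route of Lemma \ref{lem:spread} from $m$ to $m(\cdot|S)$. The whole route is $4$-light, has $k=2k_1+k_2$ steps, and has independent first and last stops with law $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:routes}]
Let $W$ be the route of Lemma \ref{lem:forget}, and choose $i$ uniformly from $\{1,\dots,k\}$, independently of $W$. Since $w_0$ and $w_k$ have the same law, $w_{i-1}$ and $w_i$ have a common law $\gamma\le4m$. Let $\bar\rho\le4\rho$ be the law of $(u_i,v_i)$, and let $\gamma^1,\gamma^2\le4m$ be its marginals. Define the probabilities
\[
\rho'=\frac{8\rho-\bar\rho}7,\qquad\gamma'=\frac{8m-\gamma}7.
\]

Call two measures \emph{neighbors} if they have a coupling concentrated on the pairs $u\approx v$. For $j=1,2$, the measures $\gamma$ and $\gamma^j$ are neighbors. Adding the non-negative measure $8m-\gamma-\gamma^j$ to both shows that $8m-\gamma^j$ and $8m-\gamma$ are neighbors. Thus $\gamma'$ is a neighbor of each marginal of $\rho'$. Gluing these two couplings to $\rho'$ gives a one-step random route whose arc has law $\rho'$ and whose two stops have law $\gamma'$.

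Define $W'$ as follows. With probability $7/8$ it consists of $16k$ joined copies of this one-step route. With probability $1/8$ it has no steps, and its only stop has law $\gamma$. Each end of $W'$ then has law $\frac78\gamma'+\frac18\gamma=m$.

Draw a vertex $o$ from $m$, independently of $W'$. The pairs (last stop of $W'$, $o$) and ($o$, first stop of $W'$) each have law $m\otimes m$, which is the law of the two ends of $W$. Connect each pair by a route drawn from the conditional law of $W$ given its ends. Each connecting route has the unconditional law of $W$. We obtain a random closed route with at most $18k$ steps, whose expected vector of arc counts is
\[
\tfrac78\cdot16k\,\rho'+2k\,\bar\rho=2k(8\rho-\bar\rho)+2k\,\bar\rho=16k\,\rho.
\]
Dividing by $16k$ gives the required combination.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Section \ref{sec:finite} Proofs}

We use two standard properties of a region $\Omega$. The interior cone condition gives $\mathrm{vol}(\Omega\cap B(\cc,r))\ge c_\Omega r^L$ for $\cc\in\Omega$ and $r\le1$, with $c_\Omega>0$. The Sobolev--Poincar\'e inequality says that a function $F$ of bounded variation on $\Omega$, with mean $F_\Omega$ and total variation $|DF|(\Omega)$, satisfies
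\begin{equation}\label{eq:bv}
\|F-F_\Omega\|_{L^{1+1/L}(\Omega)}\le C_\Omega\,|DF|(\Omega).
\end{equation}
See Ambrosio, Fusco, and Pallara (2000, Section 3.4). Our exponent is below the critical exponent $L/(L-1)$.

The next lemma is the averaged envelope property. Estimates of this kind appear in Carlier, Delalande, and M\'erigot (2024).

\begin{lemma}\label{lem:convex}
Let $\Omega$ be a region, let $V:\real^L\to\real$ be convex and $R$-Lipschitz, and let $0<r\le6$. There is a continuous function $\Phi\ge0$ such that any two subgradients of $V$, at points within distance $r$ of $\cc$, differ in norm by at most $\Phi(\cc)$. Moreover $\int_\Omega\Phi\le CRr$, where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
For a function $F$, let $\bar F(\cc)$ be its average over $B(\cc,3r)$. Fix $\cc$, and let $V_{\cc}\ge0$ be $V$ minus an affine function that supports it at $\cc$. Let $\mathbf s\ne0$ be a subgradient of $V_{\cc}$ at a point $\p$ with $|\p-\cc|\le r$, and put $\p'=\p+r\mathbf s/|\mathbf s|$. Then $r|\mathbf s|\le V_{\cc}(\p')$. By convexity, $V_{\cc}(\p')$ is at most the average of $V_{\cc}$ over $B(\p',r)\subseteq B(\cc,3r)$. That average is at most $3^L(\bar V(\cc)-V(\cc))$. So we may take $\Phi=2\cdot3^L(\bar V-V)/r$.

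Fix $\cc_0\in\Omega$ and a smooth, compactly supported $\varphi\ge\mathbf 1_\Omega$. Taylor's formula and the symmetry of balls give $|\bar\varphi-\varphi|\le Cr^2$. Also $\bar\varphi-\varphi$ vanishes outside a bounded set that does not depend on $r$. Since $\bar V\ge V$, Fubini's theorem gives
\[
\int_\Omega(\bar V-V)\le\int\varphi\,(\bar V-V)=\int(\bar\varphi-\varphi)\,(V-V(\cc_0))\le C'Rr^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\TMP^K\le\TMP=A=Q$, it suffices to bound $\TMP-\TMP^K$. Constants below depend only on $\Omega$ and $b$.

\medskip\noindent\textsc{Step 1: a graph of price cells.}
Let $1/K\le h\le1/2$. Choose a maximal family $(\cc_u)_{u\in\cN}$ of points of $\Omega$ at mutual distance at least $2h$. Partition $\Omega$ into cells $\Omega_u$ by assigning each point to a nearest center, breaking ties in a fixed order. Then
\[
\Omega\cap B(\cc_u,h)\subseteq\Omega_u\subseteq B(\cc_u,2h).
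\]
Make distinct $u$ and $v$ adjacent when $|\cc_u-\cc_v|\le4h$. Comparing volumes shows that degrees are at most $d=5^L$. Let $m(u)$ be the fraction of observed prices in $\Omega_u$. As prices are evenly spread,
\begin{equation}\label{eq:cells}
h^L/b\le m(u)\le b(2h)^L\le C\,\mathrm{vol}(\Omega_u),\qquad N\le bh^{-L}.
\end{equation}

Given $f:\cN\to\real$, apply \eqref{eq:bv} to $F=\sum_uf(u)\mathbf 1_{\Omega_u}$. Two cells share a face inside $\Omega$ only if they are adjacent. Such a face lies in a hyperplane and in a ball of radius $2h$, so its area is at most $Ch^{L-1}$. Together with \eqref{eq:cells}, this gives
\[
\|f-\E_mf\|\le2\|f-F_\Omega\|\le Ch^{L-1}\sum_{uv}|f(u)-f(v)|.
\]
Since $\kappa\ge h^L/(b5^L)$, condition \eqref{eq:sob} holds with $\eta=ch$ for some $c\in(0,1]$. The routes of Proposition \ref{prop:routes} therefore have at most $C_1/h$ steps, where $C_1\ge1$ does not depend on $h$, $K$, or $D$.

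If $K<2C_1$, the theorem follows from \eqref{eq:easy} by enlarging $C$. Otherwise fix $h=C_1/K$, so that the routes have at most $K$ steps.

\medskip\noindent\textsc{Step 2: a permutation with short cycles.}
Let $\sigma$ attain $\TMP$, and let $\q^s=\p^{\sigma^{-1}(s)}$ be the price at which it buys $\x^s$. Give observation $s$ the \emph{type} $(u,v)$ if $\q^s\in\Omega_u$ and $\p^s\in\Omega_v$. The empirical distribution $\rho$ of types has both marginals equal to $m$. By Proposition \ref{prop:routes} and Carath\'eodory's theorem for cones,
\[
T\rho=\sum_W\lambda_Wn_W,\qquad\lambda_W\ge0,
\]
where the sum has at most $N^2$ terms and each $W$ is a closed route with at most $K$ steps.

Take $\lfloor\lambda_W\rfloor$ copies of each $W$. Assign to every arc of every copy an observation of that type, using no observation twice. Let $\tau$ send each assigned observation to the next one around its copy, and let $\tau$ fix all other observations. The cycles of $\tau$ have length at most $K$. At most $N^2K\le b^2K^{2L+1}$ observations are unassigned.

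Suppose $t$ is assigned and $\p^t\in\Omega_v$. By the definition of a closed route, $\q^{\tau(t)}$ lies in a cell at graph distance at most two from $v$. Hence
\begin{equation}\label{eq:near}
\p^t\text{ and }\q^{\tau(t)}\text{ are both within distance }12h\text{ of every point of }\Omega_v.
\end{equation}

\medskip\noindent\textsc{Step 3: the loss.}
Let $U$ be as in Theorem \ref{thm:lpq}. The non-negative numbers $G_U(\q^s,\x^s)$ sum to $Q-\MP_\sigma=0$, so all of them vanish. The function $V(\p)=\max_s\{U(\x^s)-\p\cdot\x^s\}$ is convex and $R$-Lipschitz on $\real^L$, and $V(\q^s)=U(\x^s)-\q^s\cdot\x^s$. So $-\x^s$ is a subgradient of $V$ at $\q^s$. In particular $-\x^{\sigma(t)}$ is a subgradient at $\p^t$. Put $\ell(t,s)=V(\p^t)-U(\x^s)+\p^t\cdot\x^s$. Then $\MP_\sigma-\MP_\tau=\sum_t\ell(t,\tau(t))$, and
\[
\ell(t,s)=V(\p^t)-V(\q^s)+(\p^t-\q^s)\cdot\x^s\le(\p^t-\q^s)\cdot(\x^s-\x^{\sigma(t)}).
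\]

An unassigned observation contributes at most $2R\,\mathrm{diam}(\Omega)$ to the sum. For the others, take $\Phi$ from Lemma \ref{lem:convex} with $r=12h$. By \eqref{eq:near}, an assigned observation with $\p^t\in\Omega_v$ contributes at most $12h\inf_{\Omega_v}\Phi$. By \eqref{eq:cells}, these contributions total at most
\[
12hT\sum_vm(v)\inf_{\Omega_v}\Phi\le ChT\int_\Omega\Phi\le C'RTh^2.
\]
Since $h=C_1/K$ and $\MP_\tau\le\TMP^K$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Let $\Omega$ be the region of $\mu_0$. By regularity and the cone condition there is $b$ with $2r^L/b\le\mu_0(B(\cc,r))\le br^L/2$ for all $\cc\in\Omega$ and $r\le1$. The inequality of Vapnik and Chervonenkis (1971) and the Borel--Cantelli lemma show that, almost surely, the empirical frequencies of all balls differ from their probabilities by $O(\sqrt{\log T/T})$, uniformly. This is $o(T^{-L/(2L+3)})$. So for all large $T$ the prices are $b$-evenly spread down to scale $T^{-1/(2L+3)}$. Apply Theorem \ref{thm:main}, noting that $K^{2L+1}\le T/K^2$.
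\end{proof}

\subsection{Section \ref{sec:long} Proofs}

\begin{proof}[Proof of Theorem \ref{thm:long}]
\textsc{Step 1: $\bar Q(U)\ge\bar A(U)\ge\TMP_0$ for admissible $U$.}
For the first inequality, take expectations in $\p\cdot(\x-\y)+U(\y)-U(\x)\le G_U(\p,\x)$.

For the second, take a $K$-strategy and discard the cycles on which some $|U(\x^i)|$ exceeds $n$. Add up the laws of $(\p^i,\x^i,\x^{i+1})$ under the remaining part of $\gamma_k$, over all $i$ and $k$. On the unused part of $\pi_0$, set $\y=\x$. This defines a law of $(\p,\x,\y)$ with $(\p,\x)$ distributed as $\pi_0$. The variable $U(\y)-U(\x)$ is bounded, and it has mean zero because it telescopes around each cycle. The variable $\p\cdot(\x-\y)$ is bounded, and its mean is the profit of the retained cycles. As $n\to\infty$, this profit tends to that of the original strategy.

\medskip\noindent\textsc{Step 2: convergence.}
Let $2\le K\le\infty$, where $K=\infty$ refers to the unrestricted pump. The sequence $\TMP_T^K$ is non-negative. It is superadditive over consecutive blocks of observations, since permutations of the blocks can be combined. Kingman's theorem (Walters, 1982, Theorem 10.1) says that such a sequence, built from an ergodic stationary process, satisfies
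\[
\TMP_T^K/T\to\sup_{T'}\E[\TMP_{T'}^K]/T'\in[0,\infty]\qquad\text{almost surely.}
\]

To bound this limit above, fix $T\ge2$ and $n$. On the event that all $T$ observations have norm at most $n$, select the first optimal permutation in a fixed ordering. Place mass $1/T$ on each of its cycles of length at least two, and take expectations. By stationarity the result is a $\min\{K,T\}$-strategy. Letting $n\to\infty$ gives $\E[\TMP_T^K]/T\le\TMP_0^K$.

For the lower bound, fix a finite $K$, a $K$-strategy with profit $P$, and $\varepsilon\in(0,1)$. Choose a bounded Borel set that carries all its marginals. Partition this set into finitely many Borel sets $Z_j$, so small that $\MP$ varies by at most $\varepsilon$ on any product of at most $K$ of them. By the ergodic theorem, almost surely for large $T$, each $Z_j$ contains at least $(1-\varepsilon)T\pi_0(Z_j)$ observations. The constraint on the strategy then lets us form
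\[
\big\lfloor(1-\varepsilon)T\,\gamma_k(Z_{j_1}\times\dots\times Z_{j_k})\big\rfloor
\]
cycles in each product $Z_{j_1}\times\dots\times Z_{j_k}$, with no observation used twice. The strategy has total mass at most one, so $\liminf\TMP_T^K/T\ge(1-\varepsilon)(P-\varepsilon)$. Hence the limit is $\TMP_0^K$. The case $K=\infty$ follows from the upper bound and $\TMP_T\ge\TMP_T^K$.

\medskip\noindent\textsc{Step 3: a standard $U$ with $\bar Q(U)\le\TMP_0$.}
If $\TMP_0=\infty$, take $U=0$. Otherwise draw independent observations from $\pi_0$. Fix a realization on which $\TMP_T/T\to\TMP_0$ and the empirical measures converge weakly to $\pi_0$. For each $T$ let $U_T$ be given by Theorem \ref{thm:lpq}, and put $u^t=U_T(\x^t)$ and $e^t=G_{U_T}(\p^t,\x^t)\ge0$. Then $\sum_te^t=\TMP_T$ and
\begin{equation}\label{eq:afriat}
u^s\le u^t+e^t+\p^t\cdot(\x^s-\x^t)\qquad\text{for all }s,t\le T.
\end{equation}

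The empirical laws of $(\p^t,\x^t,e^t)$ are tight, because the averages of $e^t$ are bounded. So there is $M$ such that each sample has an observation at which $|\p|$, $|\x|$, and $e$ are all at most $M$. Normalize $U_T$ to vanish at its bundle. Using \eqref{eq:afriat} in both directions gives
\[
-e^t-|\p^t|(M+|\x^t|)\le u^t\le M+M(M+|\x^t|).
\]
The empirical laws $\lambda_T$ of $(\p^t,\x^t,u^t,e^t)$ on $\real^{2L+2}$ are therefore tight too.

Let $\lambda$ be a subsequential weak limit. Its $(\p,\x)$-marginal is $\pi_0$, and $\int e\,d\lambda\le\TMP_0$. Inequality \eqref{eq:afriat} defines a closed set of full $\lambda_T\otimes\lambda_T$ measure, so it holds for any two points of the support $\Sigma$ of $\lambda$. Define
\[
U(\y)=\inf_{(\p,\x,u,e)\in\Sigma}\{u+e+\p\cdot(\y-\x)\}.
\]
This is an infimum of weakly increasing affine functions, so it is standard. At each point of $\Sigma$ we have $U(\x)\ge u$ and $V_U(\p)\le u+e-\p\cdot\x$. Thus $U$ is admissible and $G_U(\p,\x)\le e$ holds $\lambda$-almost surely. It follows that $\bar Q(U)\le\TMP_0$, and Step 1 completes the proof.
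\end{proof}

Both lower bounds come from one construction. Let $\mathrm{dist}$ be the usual distance on the circle $\real/\mathbb Z$, which we identify with $[0,1)$.

\begin{lemma}\label{lem:lower}
Let $X=\real^L_+$ and let $\mu_0$ have bounded support. Suppose the first $n$ prices equal $\mathbf w(\omega)$, where $\omega$ is uniform on the circle and $\mathbf w$ is a Borel map into $[0,M]^n$. Suppose also that, for some $c>0$ and $\alpha\ge1$,
\[
|\mathbf w(\omega)-\mathbf w(\omega')|^2\ge c\,\mathrm{dist}(\omega,\omega')^\alpha\qquad\text{for all }\omega,\omega'.
\]
Put $\delta=1/(2K)$. Let the consumer buy $M\mathbf 1-\mathbf w(\omega-\delta)$ of the first $n$ goods and none of the rest. Then $Q_0-\TMP_0^K\ge c\delta^\alpha/2$.
\end{lemma}

\begin{proof}
The hypothesis makes $\omega$ a measurable function of prices. Let $e(\omega)=\frac12|\mathbf w(\omega)-\mathbf w(\omega-\delta)|^2$ and $\beta=c\delta^\alpha/2$, so that $e\ge\beta$. Use \eqref{eq:coupling} with the coupling that buys $M\mathbf 1-\mathbf w(\omega)$. This gives
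\[
Q_0\ge\E[\mathbf w(\omega)\cdot(\mathbf w(\omega)-\mathbf w(\omega-\delta))]=\E[e].
\]

Now take a cycle $\omega_1,\dots,\omega_k$ with $k\le K$. Expanding squares shows that
\[
\MP=\sum_ie(\omega_i)-\frac12\sum_i|\mathbf w(\omega_i)-\mathbf w(\omega_{i+1}-\delta)|^2.
\]
The numbers $\omega_i-\omega_{i+1}+\delta$ sum to $k\delta\le1/2$ modulo one. So $\sum_i\mathrm{dist}(\omega_i,\omega_{i+1}-\delta)\ge k\delta$. By convexity, the $\alpha$-th powers of these distances sum to at least $k\delta^\alpha$. Therefore $\MP\le\sum_i(e(\omega_i)-\beta)$. As $e-\beta\ge0$, integrating against any $K$-strategy gives $\TMP_0^K\le\E[e]-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For item 1, apply Corollary \ref{cor:iid} to an independent sample from $\pi_0$, divide by $T$, and pass to the limit using Theorem \ref{thm:long}.

For item 2, note that the first price $p_1$ lies in some interval $[0,M]$ and has a density bounded by some $\Lambda$. Let $F$ be its distribution function, let $\omega=F(p_1)$, and let $w$ be its quantile function. Then $\omega$ is uniform, $p_1=w(\omega)$ almost surely, and $|w(\omega)-w(\omega')|\ge|\omega-\omega'|/\Lambda$. Lemma \ref{lem:lower}, with $n=1$ and $\alpha=2$, gives a shortfall of at least $1/(8\Lambda^2K^2)$ with $|\x|\le M$. Multiplying all bundles by $R/M$ multiplies both pumps by $R/M$.
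\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cantor}]
Choose distinct vectors $\mathbf v_0,\dots,\mathbf v_{24}$ among the $27$ elements of $\{0,2,4\}^3$. If $\omega\in[0,1)$ has base-$25$ digits $j_1,j_2,\dots$, put
\[
\mathbf w(\omega)=\mathbf 1+\sum_{i\ge1}5^{-i}\mathbf v_{j_i}\in[1,2]^3.
\]
Let $\mu_0$ be the law of $\mathbf w(\omega)$ for uniform $\omega$. If $\omega$ and $\omega'$ first differ in digit $i$, then $|\omega-\omega'|\le25^{1-i}$, while
\[
|\mathbf w(\omega)-\mathbf w(\omega')|\ge2\cdot5^{-i}-4\sum_{i'>i}5^{-i'}=5^{-i}.
\]
Apply Lemma \ref{lem:lower} with $n=3$, $M=2$, $\alpha=1$, and $c=1/25$.
\end{proof}

\subsection{Section \ref{sec:mis} Proofs}

\begin{proof}[Proof of Proposition \ref{prop:mis}]
We use a truncation argument familiar from transport duality; see Beiglb\"ock and Schachermayer (2011). It suffices to show that $\bar Q(U_0)\le\bar Q(U)$ for each admissible $U$ with $\bar Q(U)<\infty$. The functions $f=V_U-V_{U_0}$ and $g=U-U_0$ are finite almost everywhere under $\mu_0$ and $\nu_0$, respectively. Almost surely,
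\[
f(\tilde\p)-g(\x)=G_U(\tilde\p,\x)\ge0,\qquad f(\p)-g(\x)=G_U(\p,\x)-G_{U_0}(\p,\x).
\]

Let $f_n$ and $g_n$ be the truncations of $f$ and $g$ to $[-n,n]$. Truncation preserves order, and $\p$ and $\tilde\p$ have the same law. So
\[
\E[f_n(\p)-g_n(\x)]=\E[f_n(\tilde\p)-g_n(\x)]\ge0.
\]
Also $f_n(\p)-g_n(\x)\le(f(\p)-g(\x))^+\le G_U(\p,\x)$, and the last variable is integrable. Fatou's lemma now gives $\E[f(\p)-g(\x)]\ge0$, that is, $\bar Q(U)\ge\bar Q(U_0)$.
\end{proof}

\end{document}
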